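# Epistemic Syllogistic: Common Knowledge and the Limit of Tractability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Epistemic syllogistic was introduced by Li and Wang as a light fragment of first-order modal logic. We extend its *de re* language with common knowledge and with premises that hold at all worlds. Over constant-domain T, S4 and S5 models, we give proof systems without *reductio* that are complete for finite sets of premises, and we show that consequence is decidable in polynomial time. We then prove a dichotomy for *flat* connectives, a class that contains all Boolean combinations of terms and all positive knowledge formulas. Over S5, a flat connective is either equivalent to a term or a constant, or it makes consequence coNP-hard. In the second case, a unary connective also excludes every sound and complete direct system with boundedly many premises per rule. Adding "both agents know" makes consequence EXPTIME-hard, and reading common knowledge as KD45 common belief of two agents makes it coNP-hard.

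## 1 Introduction

The assertoric syllogistic has two virtues that most later logics lack: a handful of rules suffices for it, and its valid arguments can be recognized quickly. Natural logic asks how much can be added before these virtues are lost [14, 17]. Li and Wang [12] brought knowledge into this program. Their terms are built from predicates by negation and *de re* knowledge operators $\mathsf K_i$, and they axiomatized the resulting logics over T, S4 and S5 using *reductio ad absurdum*. They left open whether *reductio* can be avoided and what the logics cost computationally. Behind both questions lies a more basic one: which kinds of epistemic reasoning are really as light as the syllogistic?

Common knowledge seems an unlikely candidate, since it makes propositional multi-agent epistemic logic EXPTIME-complete [7]. Yet it occurs in arguments of a plainly syllogistic shape:

> It is common knowledge that every wanted person is known by Ann to be a fugitive.
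> It is common knowledge that every fugitive is known by Bob to be wanted.
> Some passenger is wanted.
> *Therefore*, some passenger is commonly known by Ann and Bob to be a fugitive.

The first two premises constrain all relevant worlds, and we call such premises *laws*. The conclusion attributes common knowledge *de re*, and it is obtained by induction.

In this paper we show that such reasoning is light, and that within a broad class of connectives it is as far as one can go. All models have constant domains.

1. Over T, S4 and S5, the syllogistic with individual knowledge, common knowledge and laws has a direct proof system that is complete for finite sets of premises. Consequence is decidable in polynomial time (Theorem 14). This answers both questions from [12]. Over S5, distributed knowledge can be added as well (Theorem 16).
2. Over S5, any flat connective that is not equivalent to a term or a constant makes consequence coNP-hard. If it is unary, no sound direct system with boundedly many premises per rule is complete, even with infinitely many rules (Theorem 19). Over T and S4, the same holds for the smaller class of linear connectives.
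3. "Both agents know" makes consequence EXPTIME-hard (Theorem 28), so here mutual knowledge is provably harder than common knowledge. Common belief of two KD45 agents makes consequence coNP-hard (Theorem 29).

One consequence is a characterization of common knowledge. Consider any group attitude defined by a nonempty set of conditions "$i$ knows that $j$ knows that … $p$". Unless P = NP, it can be added tractably exactly when it is a composition of individual and common knowledge operators (Corollary 27).

The closest earlier work is [12], which, following Moss [13], builds objects from pairwise compatible terms. We keep that idea. Polynomial-time results are known for disjunction-free modal languages over serial frames [8] and for proper epistemic knowledge bases [11, 15]. Modal fragments with two-literal clauses are studied in [3]. These results do not cover common knowledge. As the survey [2] explains, complexity classifications of modal fragments have mostly varied the Boolean connectives, whereas ours ranges over modally defined ones. The contrast between binary and ternary constraints comes from constraint satisfaction [18, 6], and the use of the subword order to describe levels of knowledge is due to Parikh and Krasucki [16].

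Section 2 collects preliminaries. Section 3 introduces the language and its proof systems. Section 4 proves completeness and tractability, and Section 5 proves the dichotomy and the lower bounds. We close with some open questions.

## 2 Preliminaries

A *categorical sentence* has the form $\mathsf{All}(g,h)$ or $\mathsf{Some}(g,h)$, where $g,h$ are terms. Terms can be negated, and we always identify $\neg\neg g$ with $g$. We use the following *assertoric rules*, a variant of those in [13] for nonempty domains.

| Rule | Premises | Conclusion |
|---|---|---|
| Identity | none | $\mathsf{All}(g,g)$ |
| Barbara | $\mathsf{All}(g,h),\ \mathsf{All}(h,k)$ | $\mathsf{All}(g,k)$ |
| Contraposition | $\mathsf{All}(g,h)$ | $\mathsf{All}(\neg h,\neg g)$ |
| Zero | $\mathsf{All}(g,\neg g)$ | $\mathsf{All}(g,h)$ |
| Conversion | $\mathsf{Some}(g,h)$ | $\mathsf{Some}(h,g)$ |
| Existence | $\mathsf{Some}(g,h)$ | $\mathsf{Some}(g,g)$ |
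| Darii | $\mathsf{Some}(g,h),\ \mathsf{All}(h,k)$ | $\mathsf{Some}(g,k)$ |
| Non-emptiness | $\mathsf{All}(\neg g,g)$ | $\mathsf{Some}(g,g)$ |

**Definition 1 (Theories and types).** Let $\mathcal S$ be a finite nonempty set of terms closed under negation. A *theory* is a set $\Delta$ of categorical sentences over $\mathcal S$ that is closed under the assertoric rules within $\mathcal S$ and contains no sentence $\mathsf{Some}(g,\neg g)$. Write $g\le h$ for $\mathsf{All}(g,h)\in\Delta$.

A set $X\subseteq\mathcal S$ is *possible* if there are no $x,y\in X$, equal or distinct, with $x\le\neg y$. A *$\Delta$-type* is a possible set containing $g$ or $\neg g$ for every $g\in\mathcal S$. A term $h$ is *full* if $\neg h\le h$.

By Contraposition, the condition $x\le\neg y$ is symmetric in $x$ and $y$. Every type contains exactly one of $g,\neg g$, is upward closed under $\le$, and contains all full terms. The full terms also form an upward closed set. The next two lemmas are essentially from [13].

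**Lemma 2 (Witness Lemma).** *Let $X$ be nonempty and possible. If no $x\in X$ satisfies $x\le g$, then $X\cup\{\neg g\}$ is possible. Moreover, $X$ extends to a type.*

*Proof.* For the first claim, the only remaining obstruction is $\neg g\le g$. By Zero and Contraposition, this would give $x\le g$ for every $x\in X$.

If neither $g$ nor $\neg g$ could be added to $X$, there would therefore be $x,y\in X$ with $x\le g$ and $y\le\neg g$. Then $x\le\neg y$, a contradiction. So we can decide the terms one at a time. ∎

A set $\Omega$ of types *satisfies* $\mathsf{All}(g,h)$ if each member containing $g$ contains $h$. It satisfies $\mathsf{Some}(g,h)$ if some member contains both.

**Lemma 3.** *If $\tau\notin\Delta$ is a categorical sentence over $\mathcal S$, then some nonempty set of $\Delta$-types satisfies $\Delta$ but not $\tau$.*

*Proof.* Every set of types satisfies the universal members of $\Delta$. If $\mathsf{Some}(a,b)\in\Delta$, then $\mathsf{Some}(x,y)\in\Delta$ for all $x,y\in\{a,b\}$. Hence $\{a,b\}$ is possible, since $x\le\neg y$ would give $\mathsf{Some}(y,\neg y)$ by Darii.

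Suppose $\tau=\mathsf{All}(g,h)$. By Zero, $\{g\}$ is possible, and by Lemma 2 so is $\{g,\neg h\}$. The set of all types is as required.

Suppose $\tau=\mathsf{Some}(g,h)$, and let $\Omega$ consist of the types containing $\neg g$ or $\neg h$. Let $\mathsf{Some}(a,b)\in\Delta$. If neither $\neg g$ nor $\neg h$ could be added to $\{a,b\}$, then $x\le g$ and $y\le h$ for some $x,y\in\{a,b\}$. Darii and Conversion would give $\tau\in\Delta$. So $\Omega$ satisfies $\Delta$.

Finally, if $\Omega$ were empty, both $g$ and $h$ would be full. Then $\mathsf{Some}(g,g)\in\Delta$ and $g\le h$, which again gives $\tau\in\Delta$. ∎

We also need some facts about words over a finite alphabet $I$. Write $u\preceq v$ if $u$ results from deleting letters of $v$, and write $\varepsilon$ for the empty word. An *ideal* is a nonempty downward closed subset of $I^*$ in which any two words have a common upper bound.

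**Theorem 4 (Higman [9]; Jullien [10], see also [1]).**

1. *Every infinite sequence in $I^*$ has an infinite $\preceq$-nondecreasing subsequence. In particular, every upward closed set has finitely many minimal elements.*
2. *Every downward closed set is a finite union of ideals. The ideals are exactly the finite concatenations of sets $\{\varepsilon,i\}$ and $G^*$, where $i\in I$ and $\emptyset\ne G\subseteq I$.*

## 3 Syllogistic with Common Knowledge

**Definition 5 (Language $\mathsf L_{CES}$).** Fix a countably infinite set of predicates and a finite nonempty set $I$ of agents. Terms, categorical sentences and formulas are given by

$$g::=A\mid\neg g\mid\mathsf K_i g\mid\mathsf C_G g,\qquad \tau::=\mathsf{All}(g,g)\mid\mathsf{Some}(g,g),\qquad \varphi::=\tau\mid\Box\tau,$$

where $A$ is a predicate, $i\in I$ and $\emptyset\ne G\subseteq I$. Formulas $\Box\tau$ are called *laws*. We abbreviate $\neg\mathsf K_i\neg$ by $\widehat{\mathsf K}_i$ and $\neg\mathsf C_G\neg$ by $\widehat{\mathsf C}_G$.

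Omitting $\mathsf C_G$ and $\Box$ gives the language $\mathsf L_{NES}$ of [12].

**Definition 6 (Semantics).** A model is a tuple $\mathcal M=(W,\{R_i\}_{i\in I},D,\rho)$, where $W$ and $D$ are nonempty, $R_i\subseteq W\times W$, and $\rho_w(A)\subseteq D$ for each world $w$ and predicate $A$. Let $R_G^+$ be the transitive closure of $\bigcup_{i\in G}R_i$. Extend $\rho$ to terms by

$$\rho_w(\neg g)=D\setminus\rho_w(g),\qquad \rho_w(\mathsf K_i g)=\bigcap_{wR_iv}\rho_v(g),\qquad \rho_w(\mathsf C_Gg)=\bigcap_{wR_G^+v}\rho_v(g).$$

Satisfaction is defined by

$$\begin{array}{lcl}
\mathcal M,w\models\mathsf{All}(g,h)&\iff&\rho_w(g)\subseteq\rho_w(h),\\
\mathcal M,w\models\mathsf{Some}(g,h)&\iff&\rho_w(g)\cap\rho_w(h)\ne\emptyset,\\
\mathcal M,w\models\Box\tau&\iff&\mathcal M,v\models\tau\text{ for all }v\in W.
\end{array}$$

In T, S4 and S5 models, the $R_i$ are reflexive relations, preorders and equivalence relations, respectively. For such a class $x$, we write $\Sigma\models_x\varphi$ if every pointed $x$-model of $\Sigma$ satisfies $\varphi$.

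Passing to a generated submodel shows that, when the conclusion is categorical, a premise $\Box\tau$ can equally be read as "it is common knowledge among all agents that $\tau$".

In the following table, $g\le h$ stands for the law $\Box\mathsf{All}(g,h)$, and $\mathsf B$ is any $\mathsf K_i$ or $\mathsf C_G$. The system for T has the assertoric rules, the same rules with $\Box$ prefixed to all premises and the conclusion, and the rules below.

| Rule | Premises | Conclusion |
|---|---|---|
| Instantiation | $\Box\tau$ | $\tau$ |
| Explosion | $\mathsf{Some}(g,\neg g)$ | $\varphi$ |
| Truth | none | $\mathsf Bg\le g$ |
| Monotonicity | $g\le h$ | $\mathsf Bg\le\mathsf Bh$ |
| Necessitation | $\neg g\le g$ | $g\le\mathsf K_i g$ |
| Unfolding | none | $\mathsf C_Gg\le\mathsf K_i\mathsf C_Gg$, for $i\in G$ |
| Induction | $g\le\mathsf K_i g$ for every $i\in G$ | $g\le\mathsf C_Gg$ |

For S4 we add $\mathsf K_i g\le\mathsf K_i\mathsf K_i g$. For S5 we further add $\neg\mathsf K_i g\le\mathsf K_i\neg\mathsf K_i g$. Derivability is written $\vdash_x$. These systems are *direct*: no rule discharges an assumption.

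For the opening example, write $A$ for "wanted" and $F$ for "fugitive". The two laws and Truth give $A\le\mathsf K_aF\le F\le\mathsf K_bA\le A$. Thus $A\le\mathsf K_aA$ and $A\le\mathsf K_bA$. Induction and Monotonicity give $A\le\mathsf C_{\{a,b\}}F$, and Instantiation and Darii finish the argument.

**Theorem 7 (Soundness).** *For $x\in\{\mathrm T,\mathrm{S4},\mathrm{S5}\}$, if $\Sigma\vdash_x\varphi$ then $\Sigma\models_x\varphi$.*

*Proof.* The premise of Necessitation says that every object is $g$ at every world. The premises of Induction say that an object that is $g$ remains $g$ along every $R_i$ with $i\in G$, and hence along $R_G^+$. The other rules are immediate from the semantics and the frame conditions. ∎

## 4 Completeness and Tractability

We prove that every valid argument with finitely many premises has a derivation using only polynomially many terms.

Fix $x\in\{\mathrm T,\mathrm{S4},\mathrm{S5}\}$ and a finite set $\Sigma\cup\{\varphi\}$. Let $\mathcal S$ be the least set that contains its terms, is closed under subterms and negation, and contains $\mathsf K_i\mathsf C_Gg$ whenever it contains $\mathsf C_Gg$ and $i\in G$. Put

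$$\mathcal S'=\mathcal S\cup\{\mathsf Bg,\ \neg\mathsf Bg\mid g\in\mathcal S\text{ and the operator }\mathsf B\text{ occurs in }\mathcal S\}.$$

Both sets have size polynomial in the length of the input. Write $\vdash'_x$ for derivability using only terms in $\mathcal S'$.

Assume that $\Sigma\nvdash'_x\varphi$. With $\tau$ ranging over categorical sentences over $\mathcal S$, let

$$\Delta=\{\tau\mid\Sigma\vdash'_x\Box\tau\},\qquad \Delta_0=\{\tau\mid\Sigma\vdash'_x\tau\}.$$

By Instantiation, $\Delta\subseteq\Delta_0$. By Explosion, both are theories. From now on "type" means $\Delta$-type, so every $\Delta_0$-type is a type. For $g,h\in\mathcal S'$, the assertion $g\le h$ will mean $\Sigma\vdash'_x\Box\mathsf{All}(g,h)$. On $\mathcal S$, this is the order of $\Delta$.

### 4.1 The Frame of Types

**Definition 8.** For each $\mathsf K_i g\in\mathcal S$, put into $\Pi_i$:

- the pair $(\mathsf K_i g,g)$, if $x=\mathrm T$;
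- the pair $(\mathsf K_i g,\mathsf K_i g)$, if $x=\mathrm{S4}$;
- the pairs $(\mathsf K_i g,\mathsf K_i g)$ and $(\neg\mathsf K_i g,\neg\mathsf K_i g)$, if $x=\mathrm{S5}$.

For types $\xi,\eta$, write $\xi\to_i\eta$ if $a\in\xi$ implies $b\in\eta$ for every $(a,b)\in\Pi_i$.

In each case the axioms give

$$(a,b)\in\Pi_i\quad\Longrightarrow\quad a\le\mathsf K_i b\ \text{ and }\ a\le b,\tag{1}$$

$$\mathsf K_i g\in\xi\ \text{ and }\ \xi\to_i\eta\quad\Longrightarrow\quad g\in\eta.\tag{2}$$

By (1), $\to_i$ is reflexive. By the form of $\Pi_i$, it is transitive for S4 and an equivalence relation for S5.

Call $X\subseteq\mathcal S$ a *cone* if it is possible, upward closed, and contains all full terms. Define

$$N_i(X)=\{h\in\mathcal S\mid h\text{ is full, or }b\le h\text{ for some }(a,b)\in\Pi_i\text{ with }a\in X\}.$$

If $X$ is a cone, then $N_i(X)\subseteq X$ by (1), and so $N_i(X)$ is a cone. The next lemma says that $N_i(X)$ is all the information that survives an $i$-step from $X$.

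**Lemma 9.** *Let $X$ be a cone.*

1. *If $g\in\mathcal S\setminus X$, then some type contains $X\cup\{\neg g\}$.*
2. *For every type $\eta\supseteq N_i(X)$, there is a type $\zeta\supseteq X$ with $\zeta\to_i\eta$.*

*Proof.* For the first claim, $g$ is neither full nor above a member of $X$. So $X\cup\{\neg g\}$ is possible, and Lemma 2 applies.

For the second, let $Y=\{\neg a\mid(a,b)\in\Pi_i,\ b\notin\eta\}$. By (1), $Y\subseteq\eta$, so $Y$ is possible. A conflict between $X$ and $Y$ would mean that $z\le a$ for some $z\in X$ and some $(a,b)\in\Pi_i$ with $b\notin\eta$. But then $a\in X$, and so $b\in N_i(X)\subseteq\eta$.

Hence $X\cup Y$ is possible. Extend it to a type $\zeta$, taking $\zeta=\eta$ if it is empty. Since $Y\subseteq\zeta$, we have $\zeta\to_i\eta$. ∎

**Lemma 10 (Existence Lemma for $\mathsf K_i$).** *If $\xi$ is a type and $\mathsf K_i g\in\mathcal S\setminus\xi$, then $\xi\to_i\eta$ for some type $\eta$ with $g\notin\eta$.*

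*Proof.* Suppose $g\in N_i(\xi)$. If $g$ is full, then $g\in\xi$ and $g\le\mathsf K_i g$ by Necessitation. Otherwise there is $(a,b)\in\Pi_i$ with $a\in\xi$ and $b\le g$, so $a\le\mathsf K_i b\le\mathsf K_i g$. Either way $\mathsf K_i g\in\xi$, a contradiction.

By Lemma 9, some type $\eta$ contains $N_i(\xi)\cup\{\neg g\}$. This type is as required. ∎

The usual completeness proof for common knowledge applies induction to a large disjunction of conjunctions. Our language has no such terms. The following argument shows that, thanks to Truth, a single member of $\mathcal S$ always serves as the invariant. A *$G$-path* is a path of steps $\to_i$ with $i\in G$.

**Lemma 11 (Existence Lemma for $\mathsf C_G$).** *If $\xi$ is a type and $\mathsf C_Gg\in\mathcal S\setminus\xi$, then a $G$-path leads from $\xi$ to a type not containing $g$.*

*Proof.* Call a cone $X\subseteq\xi$ *good* if every type containing $X$ is reachable from $\xi$ by a $G$-path. The cone $\xi$ is good. By Lemma 9, if $X$ is good and $i\in G$, then $N_i(X)$ is good.

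Choose an inclusion-minimal good cone $Z$. Then $N_i(Z)=Z$ for every $i\in G$. By Lemma 9, it suffices to show that $g\notin Z$.

Suppose $g\in Z$. As $Z$ is finite, there is $z\in Z$ with $z\le g$ that is minimal in $Z$, in the sense that $a\in Z$ and $a\le z$ imply $z\le a$. We claim that $z\le\mathsf K_i z$ for each $i\in G$.

If $z$ is full, this follows by Necessitation. Otherwise, since $z\in N_i(Z)$, there is $(a,b)\in\Pi_i$ with $a\in Z$ and $b\le z$. By (1), $a\le z$. Minimality, (1) and Monotonicity now give

$$z\le a\le\mathsf K_i b\le\mathsf K_i z.$$

By Induction and Monotonicity, $z\le\mathsf C_Gz\le\mathsf C_Gg$. All terms used belong to $\mathcal S'$. Since $z\in\xi$, we obtain $\mathsf C_Gg\in\xi$, a contradiction. ∎

### 4.2 The Canonical Model

As in [12], a world assigns a type to each natural number.

**Definition 12 (Canonical Model).** The model $\mathcal M^*$ has domain $\mathbb N$, and:

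- its worlds are the maps $w$ from $\mathbb N$ to types such that, for each $\mathsf{Some}(a,b)\in\Delta$, there are infinitely many $n$ with $a,b\in w(n)$;
- $wR_iv$ iff $w(n)\to_i v(n)$ for all $n$;
- $\rho_w(A)=\{n\mid A\in w(n)\}$.

For a nonempty set $\Omega$ of types satisfying $\Delta$, let $w_\Omega$ enumerate $\Omega$, listing each member infinitely often. This is a world, and such a set $\Omega$ exists by Lemma 3. The $R_i$ inherit the frame conditions from $\to_i$. So $\mathcal M^*$ is an $x$-model.

**Lemma 13 (Truth Lemma).** *For every $g\in\mathcal S$ and every world $w$, $\rho_w(g)=\{n\mid g\in w(n)\}$.*

*Proof.* Every $R_i$-step projects to a $\to_i$-step in coordinate $n$. Conversely, suppose $w(n)\to_i\eta$. Changing only coordinate $n$ to $\eta$ gives a world, and this world is an $R_i$-successor of $w$ by reflexivity. So paths of types lift to paths of worlds.

Now use induction on $g$. Predicates and negation are immediate. The case of $\mathsf K_i h$ follows from (2) and Lemma 10.

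If a type contains $\mathsf C_Gh$, then by Unfolding and (2) so does every type reachable from it by a $G$-path. By Truth, all these types contain $h$. The converse is Lemma 11. ∎

**Theorem 14 (Completeness and Tractability).** *Let $x\in\{\mathrm T,\mathrm{S4},\mathrm{S5}\}$, and let $\Sigma\cup\{\varphi\}$ be a finite set of $\mathsf L_{CES}$-formulas. Then*

$$\Sigma\models_x\varphi\iff\Sigma\vdash_x\varphi\iff\Sigma\vdash'_x\varphi.$$

*This relation is decidable in polynomial time, even when the set of agents is part of the input.*

*Proof.* By soundness, it suffices to find a countermodel when $\Sigma\nvdash'_x\varphi$. By the Truth Lemma, every world of $\mathcal M^*$ satisfies $\Delta$, so all laws in $\Sigma$ hold. Also, $w_\Omega$ and $\Omega$ satisfy the same categorical sentences over $\mathcal S$.

If $\varphi$ is categorical, apply Lemma 3 to $\Delta_0$ and $\varphi$. The resulting world $w_\Omega$ satisfies $\Sigma$ but not $\varphi$.

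If $\varphi=\Box\tau$, apply Lemma 3 to $\Delta$ and $\tau$. This gives a world refuting $\tau$, so $\varphi$ is false everywhere. Applying Lemma 3 to $\Delta_0$ and any $\mathsf{Some}(g,\neg g)$ gives a world satisfying $\Sigma$.

To decide $\vdash'_x$, close $\Sigma$ under the rules within $\mathcal S'$. There are $4|\mathcal S'|^2$ formulas and polynomially many rule instances, so this takes polynomial time. ∎

With two agents, finiteness cannot be dropped. The sentences $\mathsf{All}(A,(\mathsf K_1\mathsf K_2)^nB)$ together entail $\mathsf{All}(A,\mathsf C_{\{1,2\}}B)$, but no finite number of them does.

**Corollary 15.** *For formulas without $\mathsf C_G$, the three systems are strongly complete, even without their rules for $\mathsf C_G$.*

*Proof.* These formulas and the frame conditions translate into two-sorted first-order logic. Apply compactness and Theorem 14, noting that $\mathcal S'$ contains no $\mathsf C_G$. ∎

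In particular, this gives the systems without *reductio* asked for in [12]. When the premises come from $\mathsf L_{NES}$, every law derived without Explosion is a theorem. So $\Box$ then plays the role of the provability condition in their rule K.

### 4.3 Distributed Knowledge

Over S5, add terms $\mathsf D_Gg$, interpreted by the relation $\bigcap_{i\in G}R_i$, and identify $\mathsf D_{\{i\}}$ with $\mathsf K_i$. Give each $\mathsf D_G$ the rules Truth, Monotonicity and Necessitation, and both introspection axioms. Add $\mathsf D_Hg\le\mathsf D_Gg$ for $H\subseteq G$.

**Theorem 16.** *The S5 case of Theorem 14 holds for this extension.*

*Proof.* Soundness is clear. For completeness we use the pseudo-model method of [5]. Let $\Pi_G$ consist of the pairs $(a,a)$ where $a\in\mathcal S$ is of the form $\mathsf D_Hg$ or $\neg\mathsf D_Hg$ with $H\subseteq G$. If $\mathsf D_G$ occurs in $\mathcal S$, then $a\le\mathsf D_Ha\le\mathsf D_Ga$, so (1) holds for it. So does (2).

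The preceding proof therefore gives a countermodel in which each $\mathsf D_G$ is interpreted by an equivalence relation $R_G$, with $R_G\subseteq R_H$ whenever $H\subseteq G$. It remains to turn these relations into intersections.

Let $F$ be the free abelian group generated by the subsets of $W$. Take as new worlds the pairs $(w,f)$, where $f(G,i)\in F$ for $i\in G\subseteq I$ and

$$\sum_{i\in G}f(G,i)=R_G[w]\quad\text{for every nonempty }G.$$

Relate $(w,f)$ and $(v,f')$ by $R'_i$ iff $f(G,i)=f'(G,i)$ for all $G\ni i$. If they are related for every $i\in G$, then $wR_Gv$.

Conversely, suppose that $(w,f)$ is given and $wR_Gv$. Keep $f(H,\cdot)$ for $H\subseteq G$. For every other $H$, correct the sum by changing one value $f(H,j)$ with $j\notin G$. The result $(v,f')$ is related to $(w,f)$ for all $i\in G$.

Thus the projection is a surjective bounded morphism from $\bigcap_{i\in G}R'_i$ to $R_G$, for every $G$. Pulling back $\rho$ gives a genuine countermodel. The decision procedure is unchanged. ∎

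## 5 The Limit of Tractability

We now ask what else could be added. The set $I$ is fixed throughout this section.

**Definition 17 (Connectives).** A *connective* is a formula $\chi(p_1,\dots,p_r)$ of propositional epistemic logic, with infinite conjunctions and disjunctions allowed. For a set $\Phi$ of connectives, $\mathsf L(\Phi)$ extends $\mathsf L_{CES}$ by terms $\chi(g_1,\dots,g_r)$ for $\chi\in\Phi$.

Every term can be read as a propositional formula, with predicates as letters. An object $d$ belongs to $\rho_w(g)$ iff this formula is true at $w$ under the valuation $A\mapsto\{v\mid d\in\rho_v(A)\}$. This agrees with Definition 6. A model with one object is thus simply a propositional model, and we speak of satisfiability and equivalence of terms in this sense.

For a word $u=i_1\cdots i_m$, write $\mathsf K_u$ for $\mathsf K_{i_1}\cdots\mathsf K_{i_m}$, and similarly $\widehat{\mathsf K}_u$.

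**Definition 18 (Flat and linear connectives).** A *pattern* over a set $\mathcal T$ of terms is a finite formula built from members of $\mathcal T$ by $\wedge$ and the $\widehat{\mathsf K}_i$.

A connective is *flat* if, for some finite set $\mathcal T$ of $\mathsf L_{CES}$-terms in its variables, it is equivalent to a finite Boolean combination of possibly infinite disjunctions of patterns over $\mathcal T$. It is *linear* if all these patterns can be taken of the form $\widehat{\mathsf K}_u t$ with $t\in\mathcal T$.

Every finite Boolean combination of terms is linear. Examples are "everybody knows", "somebody knows", "a majority knows" and "knows whether". The operator

$$\mathsf K_Lp=\bigwedge_{u\in L}\mathsf K_up$$

is linear for every $L\subseteq I^*$. Every *positive knowledge formula*, built from literals by $\wedge,\vee,\mathsf K_i,\mathsf C_G$, is flat, because its negation expands into a disjunction of patterns. Distributed knowledge of two or more agents is not a connective in our sense, since it is not invariant under bisimulation.

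A *direct system of width $k$* is any set of valid inferences with at most $k$ premises each. Derivations are finite trees of these inferences. The set need not be schematic or decidable. The systems of Section 3 have width $\max(2,|I|)$.

**Theorem 19 (Dichotomy).** *Let $\Phi$ be a finite set of flat connectives interpreted over S5, or of linear connectives interpreted over T or over S4.*

1. *If every member of $\Phi$ is equivalent to $\top$, to $\bot$, or to an $\mathsf L_{CES}$-term in one of its variables, then consequence from finite sets in $\mathsf L(\Phi)$ is decidable in polynomial time.*
2. *Otherwise it is coNP-hard. If moreover all members of $\Phi$ are unary, then no direct system of finite width is complete for finite sets of premises.*

The proof turns on the following notion, named after the inconsistent triads of traditional logic.

**Definition 20 (Triad).** A *triad* consists of three patterns over the terms of $\mathsf L(\Phi)$ such that any two are jointly satisfiable, but the three together are not.

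We show that a triad causes both failures in the second clause. We then show that, in the absence of triads, the connectives add nothing new.

### 5.1 Languages with a Triad

For later use we also allow KD45 models here, whose relations are serial, transitive and Euclidean. The second half of the proof is a local consistency argument in the style of [6].

**Lemma 21.** *Suppose that $\mathsf L(\Phi)$ has a triad over T, S4, S5 or KD45. Then consequence over that class is coNP-hard. If all members of $\Phi$ are unary, no direct system of finite width is complete for finite sets of premises.*

*Proof.* Let $\theta_1,\theta_2,\theta_3$ be a triad. Introduce a fresh predicate $P_\theta$ for each subpattern $\theta$. Let $\Gamma$ consist of the corresponding laws

$$P_t\le t,\qquad P_{\theta\wedge\theta'}\le P_\theta,\qquad P_{\theta\wedge\theta'}\le P_{\theta'},\qquad P_{\widehat{\mathsf K}_i\theta}\le\widehat{\mathsf K}_iP_\theta,$$

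where $t$ ranges over the terms from which the patterns are built. Write $P_j$ for $P_{\theta_j}$. In a model of $\Gamma$, each $P_\theta$ implies $\theta$. So no object has all of $P_1,P_2,P_3$ at one world.

Interpreting $P_\theta$ as $\theta$ gives, for each $j$, a pointed one-object model of $\Gamma$ in which the two predicates $P_{j'}$ with $j'\ne j$ hold. Take the direct product of the three frames. It lies in the same class, and by seriality the projections are bounded morphisms. Pulling back gives three such valuations $V_1,V_2,V_3$ on a single pointed frame $(\mathcal F,w_0)$.

*Hardness.* Let $\psi$ be a CNF with three literals per clause, repetitions allowed. Regard its variables as predicates. For each clause $c=\ell_1\vee\ell_2\vee\ell_3$, put into $\Sigma_\psi$ a copy $\Gamma^c$ of $\Gamma$ in entirely fresh predicates, together with

$$\mathsf{All}(\neg\ell_j,P_j^c)\qquad(j=1,2,3).$$

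At a world satisfying $\Sigma_\psi$, any object determines a satisfying assignment for $\psi$.

Conversely, for an assignment $\alpha$, define a one-object model $\mathcal M_\alpha$ on $\mathcal F$. Variables have their $\alpha$-values at all worlds. The copy for $c$ is interpreted by $V_j$, where $j$ is least such that $\ell_j$ is true, or $j=1$ if there is none. All other predicates are empty.

Then $\mathcal M_\alpha,w_0$ satisfies every $\Gamma^c$, and it satisfies the three displayed premises for every clause true under $\alpha$. Hence $\psi$ is unsatisfiable iff $\Sigma_\psi\models\mathsf{Some}(A,\neg A)$.

*Direct systems.* Given a width $k$, put $m=4(k+1)$. We use the pigeonhole formula $\psi$ for pigeons $r\in\{0,\dots,m\}$ and holes $s\in\{1,\dots,m\}$. Its clauses, padded by repetition, are

$$\neg y_{r,0},\qquad y_{r,m},\qquad \neg y_{r,s}\vee y_{r,s-1}\vee x_{r,s},\qquad \neg x_{r,s}\vee\neg x_{r',s}\quad(r\ne r').$$

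It is unsatisfiable. A map $f$ from pigeons to holes determines an assignment, with $x_{r,s}$ true iff $f(r)=s$ and $y_{r,s}$ true iff $f(r)\le s$. Let $\mathcal M_f$ be its model.

A variable *concerns* its own pigeon, and a predicate of $\Gamma^c$ concerns the pigeons of $c$. Other predicates concern none. The interpretation of a predicate in $\mathcal M_f$ depends only on the values of $f$ on the at most two pigeons it concerns. Since the connectives are unary, a formula contains at most two predicates, and so concerns at most four pigeons.

Call a formula *safe* if it holds at $\mathcal M_f,w_0$ whenever $f$ is injective on the pigeons it concerns. All members of $\Sigma_\psi$ are safe, and $\mathsf{Some}(A,\neg A)$ is not.

Consider a valid inference with at most $k$ premises, all safe. Together with its conclusion, they concern at most $m$ pigeons. Let $f$ be injective on the pigeons of the conclusion. Keeping those values, change $f$ into a map $f'$ that is injective on all the pigeons concerned.

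The premises hold at $\mathcal M_{f'},w_0$, so the conclusion holds there. It therefore holds at $\mathcal M_f,w_0$ as well. Thus only safe formulas are derivable from $\Sigma_\psi$, and the system is incomplete. ∎

### 5.2 Languages without a Triad

Assume that $\mathsf L(\Phi)$ is as in Theorem 19 and has no triad.

A *diagram* is a finite tree with edges labelled by agents, together with a finite nonempty set of *marks* $(y,g)$, where $y$ is a node and $g$ is a term of $\mathsf L(\Phi)$. It is *realizable* if the tree can be mapped into a propositional model so that $i$-edges go to $R_i$-related pairs and each mark is true at the image of its node.

Every pattern describes a rooted diagram. A term gives one marked node, conjunction identifies two roots, and $\widehat{\mathsf K}_i$ adds a new root joined by an $i$-edge. Over S5, a diagram is conversely described by a pattern from *any* choice of root. Indeed, symmetry lets us reverse edges, and reflexivity lets us ignore unmarked branches.

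**Lemma 22.** *Over S5, a diagram is realizable whenever every choice of one or two of its marks is realizable on the same tree. Over T and S4, this holds for one-node diagrams. In all three cases, a finite set of terms is therefore satisfiable if every two of its members, equal or distinct, are jointly satisfiable.*

*Proof.* Use induction on the number of marks. If there are at least three, choose three of them and a node $y$ lying on all three paths between their nodes.

Form one class for each mark at $y$, and one class for the marks in each branch at $y$. The chosen marks lie in different classes. Merge the classes into three groups, each containing one chosen mark.

Rooted at $y$, the groups give patterns $\theta_1,\theta_2,\theta_3$. Different groups use different branches, so a union of groups is realizable iff the conjunction of its patterns is satisfiable. By induction, any two of the patterns are jointly satisfiable. As there is no triad, all three are. For a single node, no edge has to be reversed. ∎

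Fix $\chi\in\Phi$ and a set $\mathcal T$ as in Definition 18. We regard the variables of $\chi$ as predicates, so that $\chi$ is itself a term of $\mathsf L(\Phi)$. A *point* is a pointed propositional model in the class under consideration.

**Definition 23 (Profile).** The *profile* of a point $w$ is the function on $\mathcal T$ given by

$$\pi_w(t)=\{u\in I^*\mid w\models\widehat{\mathsf K}_ut\}.$$

By reflexivity, each $\pi_w(t)$ is upward closed. Its complement is essentially the level of knowledge of $\neg t$ in the sense of [16].

For an ideal $J$, write $J$ as a concatenation as in Theorem 4. Replace each factor $\{\varepsilon,i\}$ by $\widehat{\mathsf K}_i$ and each factor $G^*$ by $\widehat{\mathsf C}_G$. Applying this string to $t$ gives an $\mathsf L_{CES}$-term $\widehat{\mathsf K}_Jt$, and

$$\widehat{\mathsf K}_Jt\equiv\bigvee_{u\in J}\widehat{\mathsf K}_ut.$$

Now let $\pi$ assign an upward closed set to each $t\in\mathcal T$. Let $X_\pi$ contain, for each $t$:

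- the terms $\widehat{\mathsf K}_ut$, for $u$ minimal in $\pi(t)$;
- the terms $\neg\widehat{\mathsf K}_Jt$, for $J$ in a finite decomposition of $I^*\setminus\pi(t)$ into ideals.

By Theorem 4, $X_\pi$ is finite. A point satisfies $X_\pi$ iff its profile is $\pi$.

**Lemma 24.** *Points with the same profile agree on $\chi$.*

*Proof.* This is immediate if $\chi$ is linear. So assume that we work over S5 and that $\chi\equiv\beta(\delta_1,\dots,\delta_r)$, where $\beta$ is Boolean and each $\delta_j$ is a disjunction of patterns over $\mathcal T$.

Fix a profile $\pi$. Call a pattern over $\mathcal T$ *admissible* if it is satisfiable and, for each mark $(y,t)$ of its diagram, the word leading from the root to $y$ belongs to $\pi(t)$. Every pattern true at a point with profile $\pi$ is admissible.

Let $e_j$ be true iff $\delta_j$ has an admissible disjunct, and in that case choose one. These truth values depend only on $\pi$.

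Let $w$ have profile $\pi$, and let $\chi^\pm$ be whichever of $\chi,\neg\chi$ holds at $w$. Join the diagrams of the chosen disjuncts at a common root. Mark this root also with $\chi^\pm$ and with all members of $X_\pi$.

We check the hypothesis of Lemma 22. Two marks from the same disjunct are realizable because that disjunct is satisfiable. For any other two marks, the paths from the root share only the root. Each path can be realized with the root at $w$, by admissibility or because the mark holds at $w$. So the two can be realized together.

Hence the whole diagram is realized, with its root at some point $v$. This point has profile $\pi$ and satisfies $\chi^\pm$. If $e_j$ is true, then $v\models\delta_j$ by construction. If $e_j$ is false, then $v\not\models\delta_j$, since only admissible patterns hold at $v$. Thus $\chi$ has the value $\beta(e_1,\dots,e_r)$ at $v$, and hence at $w$. ∎

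**Lemma 25 (Separation Lemma).** *Let $P$ and $Q$ be finite nonempty sets of points satisfying $\chi$ and $\neg\chi$, respectively. Then, for some $u\in I^*$ and $t\in\mathcal T$, either $\widehat{\mathsf K}_ut$ or its negation agrees with $\chi$ on $P\cup Q$.*

*Proof.* The *trace* of a term is the set of points in $P\cup Q$ satisfying it. Suppose that no $\widehat{\mathsf K}_ut$ has trace $P$ or $Q$.

Fix $w_0\in P$. Say that $Y$ *splits* a set if it contains some but not all of its members. Call $Y\subseteq P\cup Q$ *large* if either

- $Y$ properly contains $P$ or properly contains $Q$, or
- $Y$ splits both $P$ and $Q$, and $w_0\in Y$.

Every large set meets both $P$ and $Q$. Any two large sets meet, since either one of them contains $P$ or $Q$, or both contain $w_0$.

Moreover, if $Y\notin\{P,Q\}$, then exactly one of $Y$ and its complement is large. If $Y$ splits both sets, this is decided by $w_0$. Otherwise $Y$ or its complement contains $P$ or $Q$, and the inclusion is proper.

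Let $\pi(t)$ consist of the words $u$ for which $\widehat{\mathsf K}_ut$ has a large trace. This set is upward closed. For if $u\preceq v$ with $u\in\pi(t)$ and $v\notin\pi(t)$, then $\widehat{\mathsf K}_ut$ and $\neg\widehat{\mathsf K}_vt$ would have disjoint large traces.

Every member of $X_\pi$ has a large trace. For the terms $\widehat{\mathsf K}_ut$, this holds by definition. Consider a term $\neg\widehat{\mathsf K}_Jt$ in $X_\pi$. Since $J$ is an ideal and $P\cup Q$ is finite, $\widehat{\mathsf K}_Jt$ has the same trace as $\widehat{\mathsf K}_ut$ for some $u\in J$. As $u\notin\pi(t)$, the complement of this trace is large.

Consequently, both $X_\pi\cup\{\chi\}$ and $X_\pi\cup\{\neg\chi\}$ are pairwise satisfiable. By Lemma 22, both are satisfiable. This gives two points with profile $\pi$ that disagree on $\chi$, contrary to Lemma 24. ∎

It remains to pass from finite sets of points to all points. Common knowledge appears as the limit.

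**Proposition 26.** *If $\chi$ is not constant, then it is equivalent to $\widehat{\mathsf K}_Jt$ or to $\neg\widehat{\mathsf K}_Jt$, for some ideal $J$ and some $t\in\mathcal T$.*

*Proof.* By Theorem 4, there are only countably many profiles. Choose points $w_1,w_2,\dots$ representing all realized profiles, with $w_1\models\chi$ and $w_2\models\neg\chi$.

For each $m\ge2$, Lemma 25 gives a term $\widehat{\mathsf K}_{u_m}t_m$ which, possibly negated, agrees with $\chi$ on $w_1,\dots,w_m$. Pass to an infinite subsequence on which the sign and the term $t_m=t$ are constant. By Theorem 4, we may also assume that the words $u_m$ are nondecreasing. Their downward closure is then an ideal $J$.

At each $w_l$, the truth value of $\widehat{\mathsf K}_Jt$ is the eventual truth value of $\widehat{\mathsf K}_{u_m}t$ along the subsequence. So, with the chosen sign, $\widehat{\mathsf K}_Jt$ agrees with $\chi$ at every $w_l$. Both depend only on the profile, and hence they agree everywhere. ∎

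*Proof of Theorem 19.* In the first case, replace each connective by its equivalent. An $\mathsf L_{CES}$-term has exactly one predicate occurrence, so the input grows only linearly. Replace $\bot$ and $\top$ by $Z$ and $\neg Z$ for a fresh predicate $Z$, and add the premise $Z\le\neg Z$. Theorem 14 now applies.

In the second case, Proposition 26 shows that there must be a triad. Apply Lemma 21. ∎

**Corollary 27.** *Work over T, S4 or S5, and let $\emptyset\ne L\subseteq I^*$. If $\mathsf K_L$ is equivalent to a possibly empty composition of operators $\mathsf K_i$ and $\mathsf C_G$, then consequence in $\mathsf L(\{\mathsf K_L\})$ is decidable in polynomial time. Otherwise it is coNP-hard and has no complete direct system of finite width.*

*Proof.* The first claim follows from Theorem 19. For the second, suppose there is no triad, and take $\mathcal T=\{\neg p\}$. The formula $\mathsf K_Lp$ holds if $p$ is true everywhere and fails if $p$ is false everywhere. So Proposition 26 gives $\mathsf K_Lp\equiv\neg\widehat{\mathsf K}_J\neg p$, which is such a composition. If there is a triad, apply Lemma 21. ∎

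### 5.3 Mutual Knowledge and Common Belief

Assume that $1,2\in I$. Familiar connectives have simple triads over T, S4 and S5.

| Connective $\chi(p)$ | Triad |
|---|---|
| both know: $\mathsf Ep=\mathsf K_1p\wedge\mathsf K_2p$ | $\mathsf K_1p,\ \ \mathsf K_2p,\ \ \neg\chi(p)$ |
| somebody knows: $\mathsf K_1p\vee\mathsf K_2p$ | $\neg\mathsf K_1p,\ \ \neg\mathsf K_2p,\ \ \chi(p)$ |
| knows whether: $\mathsf K_1p\vee\mathsf K_1\neg p$ | $\neg\mathsf K_1p,\ \ \neg\mathsf K_1\neg p,\ \ \chi(p)$ |

Common knowledge is usually defined by iterating $\mathsf E$. Nevertheless, $\mathsf E$ itself is intractable without any complexity-theoretic assumption.

**Theorem 28.** *With at least two agents, consequence in $\mathsf L(\{\mathsf E\})$ is EXPTIME-hard over each of T, S4 and S5, even for formulas without $\mathsf C_G$.*

*Proof.* By [4], some alternating polynomial-space Turing machine accepts an EXPTIME-hard language. We may assume that all its computation paths halt and that each nonhalting configuration has two successors, numbered $0$ and $1$. Call a configuration *successful* if the machine accepts from it.

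For a given input, configurations are words $c=c_1\cdots c_s$ of a fixed polynomial length, in which one letter also records the head and the state. A *move* is a triple $\mu=(j,\lambda,d)$, where $\lambda$ records a nonhalting state and $d\in\{0,1\}$. It applies to $c$ if $c_j=\lambda$, and then produces successor number $d$, written $\mu(c)$. The $l$th letter of $\mu(c)$ is $\mu_l(c_l)$, for an easily computed function $\mu_l$ on letters. A move is existential or universal according to its state.

For $k\in\mathbb Z_2$, introduce

- *left* predicates $\mathit{Conf}^k,\ \mathit{Cell}^k_{l,\lambda},\ \mathit{Half}^k,\ \mathit{Acc}^k$;
- *right* predicates $\mathit{Move}^k_\mu,\ \mathit{Next}^k_{l,\lambda},\ \mathit{Won}^k_\mu$.

For each left predicate $P$, take the laws $P\le\mathsf K_1P$ and $\neg P\le\mathsf K_1\neg P$. Do the same with $\mathsf K_2$ for right predicates.

For left $P$ and right $Q$, let $P,Q\Rightarrow Z$ stand for the three laws

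$$P\le\mathsf K_1X,\qquad Q\le\mathsf K_2X,\qquad\mathsf EX\le Z,$$

with a fresh $X$ each time. They imply that whatever is both $P$ and $Q$ is $Z$. Add the following for all applicable indices:

$$\begin{array}{ll}
\mathit{Cell}^k_{j,\lambda}\le\widehat{\mathsf K}_1\mathit{Move}^k_\mu&\text{if }\mu=(j,\lambda,d),\\
\mathit{Move}^k_\mu\le\widehat{\mathsf K}_2\mathit{Conf}^{k+1},\\
\mathit{Cell}^k_{l,\lambda},\ \mathit{Move}^k_\mu\Rightarrow\mathit{Next}^k_{l,\mu_l(\lambda)},\\
\mathit{Conf}^{k+1},\ \mathit{Next}^k_{l,\lambda}\Rightarrow\mathit{Cell}^{k+1}_{l,\lambda},\\
\mathit{Cell}^k_{l,\lambda}\le\mathit{Acc}^k&\text{if }\lambda\text{ records an accepting state},\\
\mathit{Acc}^{k+1},\ \mathit{Move}^k_\mu\Rightarrow\mathit{Won}^k_\mu,\\
\mathit{Conf}^k,\ \mathit{Won}^k_\mu\Rightarrow\mathit{Acc}^k&\text{if }\mu\text{ is existential},\\
\mathit{Conf}^k,\ \mathit{Won}^k_\mu\Rightarrow\mathit{Half}^k&\text{if }\mu\text{ is universal and }d=0,\\
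\mathit{Half}^k,\ \mathit{Won}^k_\mu\Rightarrow\mathit{Acc}^k&\text{if }\mu\text{ is universal and }d=1.
\end{array}$$

Finally, for the initial configuration $c^0$, add $\mathit{Start}\le\mathit{Conf}^0$ and $\mathit{Start}\le\mathit{Cell}^0_{l,c^0_l}$ for all $l$. These polynomially many laws form $\Sigma$. We claim that $\Sigma\models\mathsf{All}(\mathit{Start},\mathit{Acc}^0)$ iff $c^0$ is successful.

Fix an object in a model of $\Sigma$. Say that a world *carries* $(c,k)$ if the object has $\mathit{Conf}^k$ and all $\mathit{Cell}^k_{l,c_l}$ there. We show that, if $c$ is successful, the object has $\mathit{Acc}^k$ at each world carrying $(c,k)$. The proof is by induction on the height of an accepting computation tree, and the halting case is immediate.

Suppose that $w$ carries $(c,k)$ and that $\mu(c)$ is a child of $c$ in this tree. The first two lines give worlds $wR_1w'R_2w''$, with $\mathit{Move}^k_\mu$ at $w'$ and $\mathit{Conf}^{k+1}$ at $w''$. Left predicates agree at $w,w'$, and right predicates agree at $w',w''$. By the third and fourth lines, $w''$ carries $(\mu(c),k+1)$.

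By induction, $\mathit{Acc}^{k+1}$ holds at $w''$. So $\mathit{Won}^k_\mu$ holds at $w''$, and hence at $w'$. The last three lines now give $\mathit{Acc}^k$ at $w$, using one move if $c$ is existential and both moves in turn if it is universal.

For the converse, we build a one-object S5 model from a bipartite graph. Its left vertices are the pairs $(c,k)$ with $c$ reachable from $c^0$. Its right vertices are the triples $(c,\mu,k)$ with $\mu$ applicable to such a $c$. Join $(c,\mu,k)$ to $(c,k)$ and to $(\mu(c),k+1)$. Add one *blank* vertex on each side, joined to all vertices on the other side, including the other blank vertex.

The worlds are the edges. They are $R_1$-related if they share their left vertex, and $R_2$-related if they share their right vertex. Other agents have the identity relation. Left and right predicates are determined by the corresponding endpoint, and they hold only in the following cases.

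- At $(c,k)$, we have $\mathit{Conf}^k$ and all $\mathit{Cell}^k_{l,c_l}$. We have $\mathit{Acc}^k$ if $c$ is successful, and $\mathit{Half}^k$ if $c$ is universal and its successor number $0$ is successful.
- At $(c,\mu,k)$, we have $\mathit{Move}^k_\mu$ and all $\mathit{Next}^k_{l,\mu(c)_l}$. We have $\mathit{Won}^k_\mu$ if $\mu(c)$ is successful.

Let $\mathit{Start}$ hold on the edges at $(c^0,0)$. For each rule $P,Q\Rightarrow Z$, let its predicate $X$ hold exactly where $P$ or $Q$ does.

If $P$ fails at an edge, then $X$ fails at the edge from its left vertex to the blank right vertex. So $\mathsf K_1X$ is equivalent to $P$. Similarly, $\mathsf K_2X$ is equivalent to $Q$, and therefore $\mathsf EX$ is equivalent to $P\wedge Q$.

A nonblank neighbour of $(c,\mu,k)$ has configuration $c$ if its index is $k$, and $\mu(c)$ if its index is $k+1$. Given this, all the laws hold by the definition of success. If $c^0$ is not successful, an edge at $(c^0,0)$ refutes the conclusion. ∎

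Lemma 11 used Truth to make the cones shrink. Our last result shows that consistency and introspection are no substitute for it.

**Theorem 29.** *With at least two agents, consequence in $\mathsf L_{CES}$ over KD45 models is coNP-hard, and no direct system of finite width is complete for finite sets of premises.*

*Proof.* Write $\mathsf C$ for $\mathsf C_{\{1,2\}}$. We claim that

$$\mathsf K_1p\wedge\mathsf K_1\mathsf Cp,\qquad\mathsf K_2p\wedge\mathsf K_2\mathsf Cp,\qquad\neg\mathsf Cp$$

form a triad. The first two together entail $\mathsf Cp$, and both hold when $p$ is true everywhere.

For the first and third, take $W=\{w,v\}$ and $R_1=W\times\{v\}$, and let all other relations be the identity. If $p$ holds only at $v$, both patterns hold at $w$. The remaining pair is symmetric. Apply Lemma 21 with $\Phi=\emptyset$. ∎

## 6 Conclusions and future work

Over T, S4 and S5, the *de re* syllogistic keeps a direct calculus and a polynomial-time decision procedure when common knowledge and laws are added. Among flat connectives over S5, and linear connectives over T and S4, nothing further can be added tractably unless P = NP, apart from constants and abbreviations. The dividing line is whether pairwise consistency guarantees consistency.

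Several questions remain. We have not classified connectives that are not flat. Our proof uses flatness only in Lemma 24, and we do not know whether the dichotomy holds without it. We have also not determined whether the tractable logics are P-complete, or the exact complexity of each hard extension. Finally, the proof-theoretic lower bounds concern direct systems. It would be interesting to know which of the hard extensions have a finite complete system once *reductio* is allowed.
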